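# The Many-Cache Load-Memory Tradeoff of Combinatorial Multi-Access Caching With MDS-Coded Placement and Limited Download

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access coded caching with combinatorial topology, each of $\Lambda$ caches stores a fraction $\gamma$ of the library, and there is one user for every set of $\lambda$ caches. Brunero and Elia found the optimal load under uncoded placement, which tends to $(1/\gamma-1)^\lambda$ as $\Lambda$ grows. We give a coded scheme with load $\binom{1/\gamma-1}{\lambda}$ for every $\Lambda$ and every $\gamma\le1/\lambda$. We then consider all placements that mix uncoded subfiles with subfiles spread over the caches by MDS codes. For fixed $\lambda\ge2$ and $\gamma$, we show that their optimal load converges, as $\Lambda\to\infty$, to the piecewise linear curve with corner points $\big(1/k,\binom{k-1}{\lambda}\big)$, $k\ge\lambda$. The converse allows nonlinear delivery. It assumes that there are at least as many files as users, and that a user downloads $o(\Lambda)$ files' worth of data from each of its caches, which is enough for every linear scheme. With no restriction on the scheme or on the parameters, we determine the optimal load within a factor of $2(\lambda+1)$.

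## I. Introduction

Coded caching [1] uses content stored ahead of time to make one broadcast useful to many users with different requests. When every user has its own cache, the optimal load is known exactly under uncoded placement [2], and coding in the placement can lower it by a factor of at most $2.00884$ [3]. Much less is known about the value of coded placement when a user reads several caches.

### A. Multi-Access Coded Caching

The multi-access coded caching (MACC) problem was first studied by Hachem *et al.* [4] for a cyclic topology. Muralidhar *et al.* [5] proposed the combinatorial topology, with one user for each set of $\lambda$ out of $\Lambda$ caches. For a library of $N$ files and caches of $M=tN/\Lambda$ files, they achieved the load $\binom{\Lambda}{t+\lambda}/\binom{\Lambda}{t}$. Brunero and Elia [6] proved that this load is optimal under uncoded placement when $N\ge\binom{\Lambda}{\lambda}$. Extensions cover mixed access degrees [7] and topologies built from designs [8].

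The closest work on coded placement is by Namboodiri and Rajan [9]. They keep the delivery of [5] and use maximum distance separable (MDS) codes to remove the overlap among the caches of a user. They obtain exact results for caches close to $N/\lambda$, and for small caches with few files. For $\lambda=2$ and $N\ge\binom{\Lambda}{2}$, they prove a multiplicative gap of $21$. With many caches and small $\gamma=M/N$, their load still behaves as $\gamma^{-\lambda}$, like the uncoded one.

### B. Main Contributions

We enlarge the class of placements in [6] by allowing part of each file to be spread over the caches by MDS codes. For fixed $\lambda\ge2$ and $\gamma$, for $N\ge\binom{\Lambda}{\lambda}$, and for cache-to-user downloads of $o(\Lambda)$ files, we find the exact limit of the optimal load as $\Lambda\to\infty$. At $\gamma=1/k$ the limit is $\binom{k-1}{\lambda}$, at least $\lambda!$ times smaller than the uncoded optimum $(k-1)^\lambda$.

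Both directions need a new argument. The scheme treats files as polynomials and stores derivatives that do not commute, so that a user obtains a different subfile from each sequence in which it applies them. The converse gains a factor of $\lambda+1$ over what the ordering argument of [6] gives for an MDS code.

The same scheme also determines the unrestricted optimal load within a factor of $2(\lambda+1)$ for all parameters. For $\lambda=2$, this lowers the gap of [9] from $21$ to $6$.

### C. Paper Outline

Section II describes the model and Section III states the results. Section IV proves the main converse, and Section V presents the scheme. Section VI treats unrestricted schemes, and Section VII concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$ and $(x)^+=\max\{x,0\}$. A set used as a subscript collects variables, as in $Z_{\mathcal S}=(Z_c:c\in\mathcal S)$. For integers $0\le n<j$ we let $\binom nj=0$, and for real $x\ge j-1$ we let $\binom xj=x(x-1)\cdots(x-j+1)/j!$. Entropies are measured in units of one file.

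## II. System Model

A server holds independent, uniformly distributed files $W_1,\dots,W_N$ of $B$ bits each. Before the demands are known, cache $c\in[\Lambda]$ stores a function $Z_c$ of the library, of at most $MB$ bits. We set $\gamma=M/N$. There are $K=\binom{\Lambda}{\lambda}$ users, one for each $\lambda$-subset $\mathcal U\subseteq[\Lambda]$.

Given the demand vector $\mathbf d=(d_{\mathcal U})$, the server broadcasts a function $X$ of the library, of at most $RB$ bits. User $\mathcal U$ knows $\mathbf d$ and must recover $W_{d_{\mathcal U}}$ from $(X,Z_{\mathcal U})$ without error. The optimal worst-case load $R^\star(M)$ is the infimum of $R$ over all schemes and all file sizes.

Our exact result concerns schemes with the following two properties.

**Definition 1 (MDS-Coded Placement).** Each file $W_n$ is cut into disjoint subfiles $W_{n,\mathcal T}$, $\mathcal T\subseteq[\Lambda]$, and $V_{n,k}$, $k\in[\Lambda]$, of arbitrary and possibly zero sizes.

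- The subfile $W_{n,\mathcal T}$ is copied to the caches in $\mathcal T$.
- The subfile $V_{n,k}$ is encoded into $\Lambda$ symbols of $|V_{n,k}|/k$ bits, any $k$ of which determine it. Cache $c$ stores the $c$-th symbol $V^c_{n,k}$.

The codes may be nonlinear and may differ from file to file.

**Definition 2 (Download).** A scheme has *download* $D$ if every user $\mathcal U$ can decode from $X$ and one message from each cache $c\in\mathcal U$. This message is a function of $(\mathbf d,X,Z_c)$, may differ from user to user, and has at most $DB$ bits.

We denote by $R^\star_{\rm MDS}(M,D)$ the infimum of the load over schemes with MDS-coded placement and download $D$.

**Example 1.** Every uncoded placement satisfies Definition 1, with all $V_{n,k}$ empty. Every linear scheme has download $1$. Indeed, its decoder has the form $W_{d_{\mathcal U}}=L_0X+\sum_{c\in\mathcal U}L_cZ_c$, so cache $c$ only needs to send $L_cZ_c$. In particular, the class contains the optimal uncoded scheme of [5], [6] whenever $D\ge1$.

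## III. Main Results

For $\gamma>0$, let

$$
g(\gamma)=\prod_{i=1}^{\lambda}\Big(\frac1{i\gamma}-1\Big)^{+}. \tag{1}
$$

For $\gamma\le1/\lambda$ we have $g(\gamma)=\binom{1/\gamma-1}{\lambda}=(1-\lambda\gamma)\binom{1/\gamma}{\lambda}$. The factors in (1) are nonnegative, nonincreasing and convex, hence so is $g$.

Let $\bar g$ be the piecewise linear curve with corner points

$$
(\gamma,R)=\left(\frac1k,\binom{k-1}{\lambda}\right),\qquad k=\lambda,\lambda+1,\dots, \tag{2}
$$

extended by zero for $\gamma\ge1/\lambda$. It interpolates $g$, so it is also convex and nonincreasing.

**Theorem 1.** *Fix $\lambda\ge2$ and $\gamma\in(0,1/\lambda]$. There is a constant $C$, depending only on $\lambda$ and $\gamma$, such that for all $\Lambda\ge1/\gamma$, $N\ge K$ and $D\ge1$,*

$$
\bar g(\gamma)-\frac{CD}{\Lambda}\;\le\;R^\star_{\rm MDS}(\gamma N,D)\;\le\;\bar g(\gamma). \tag{3}
$$

*In particular, if $D=o(\Lambda)$, the optimal load under MDS-coded placement converges to $\bar g(\gamma)$ as $\Lambda\to\infty$.*

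*Proof.* The lower bound is proved in Section IV and the upper bound in Section V. ∎

The next two statements make no assumption on the placement, the download or the number of files.

**Theorem 2.** *For all $1\le\lambda\le\Lambda$, $N\ge1$ and $0<\gamma\le1/\lambda$, let $J=\binom{\min\{\Lambda,1/\gamma\}}{\lambda}$. Then*

$$
\frac{1-\lambda\gamma}{\lambda+1}\cdot\frac{JN}{J+N}\;\le\;R^\star(\gamma N)\;\le\;(1-\lambda\gamma)\min\{J,N\}. \tag{4}
$$

*The upper bound is at most $2(\lambda+1)$ times the lower bound.*

Extend the upper bound in (4) by $\min\{K,N\}$ at $\gamma=0$ and by zero for $\gamma>1/\lambda$. Its lower convex envelope $R_{\rm ach}(\gamma)$ is achievable by memory sharing.

**Corollary 1.** *Let $\rho=(1+1/\lambda)(2\lambda+2)^{1/\lambda}$. For all parameters,*

$$
R_{\rm ach}(\rho\gamma)\le R^\star(\gamma N)\le R_{\rm ach}(\gamma).
$$

*Thus the memory needed for any given load is determined within the factor $\rho$, which tends to $1$ as $\lambda\to\infty$.*

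*Proof.* Theorem 2 and Corollary 1 are proved in Section VI. ∎

The table compares the loads at $\gamma=1/10$, in the limit $\Lambda\to\infty$ with $N\ge K$. In this limit the load of [9, Thm. 1] is $(1-\lambda\gamma)/\big(1-(1-\lambda\gamma)^{1/\lambda}\big)^{\lambda}$.

| $\lambda$ | Uncoded optimum [6] | Scheme of [9] | Theorem 1 | Unrestricted lower bound (4) |
|---|---|---|---|---|
| 2 | 81 | ≈ 71.8 | 36 | 12 |
| 3 | 729 | ≈ 497 | 84 | 21 |
| 4 | 6561 | ≈ 2904 | 126 | 25.2 |

**Remark 1.** The gain requires $\Lambda\gamma$ to be large. For $\gamma=1/k$ and $\Lambda=k$, the scheme of [5] has load $\binom{k-1}{\lambda}/(\lambda+1)$, which meets the lower bound in (4) as $N\to\infty$. Within the class of Theorem 1, letting the number of caches grow from $k$ to infinity therefore multiplies the optimal load by exactly $\lambda+1$ for a large library.

**Remark 2.** Theorem 1 does not give the unrestricted optimum. Between two corner points we have $R^\star\le g<\bar g$, so for large $\Lambda$ other placements do strictly better there. At the corner points with $k>\lambda$, we do not know whether they can.

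## IV. Proof of the Converse Bound

We reveal the caches in a random order, as in [2], [6], and measure how much each new cache tells us about $X$. One part of this information reproduces the acyclic bound of [6]. The other part is new and comes from the following count. A cache serves only $\binom{\Lambda-1}{\lambda-1}$ users, so its messages say little about the symbols that it stores for the other $\binom{\Lambda-1}{\lambda}$ requested files.

### A. Two Entropy Inequalities

The first lemma is a standard form of Shearer's inequality [10]. The second is data processing for total correlation. We include both proofs.

**Lemma 1.** *Let $Y_1,\dots,Y_n,F$ be mutually independent, and let $G$ be any random variable. If a random index set $\mathcal I\subseteq[n]$ contains each $i$ with probability $p$, then the average of $I(Y_{\mathcal I};G\mid F)$ over $\mathcal I$ is at most $pH(G)$.*

*Proof.* Let $e_i=I(Y_i;G,Y_{[i-1]}\mid F)$. By independence and the chain rule, $I(Y_{\mathcal I};G\mid F)\le\sum_{i\in\mathcal I}e_i$ for every fixed $\mathcal I$, while $\sum_{i\in[n]}e_i=I(Y_{[n]};G\mid F)\le H(G)$. ∎

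**Lemma 2.** *Let $A_1,\dots,A_s$ be independent given $F$. For each $a$, let $Q_a$ and $G_a$ be functions of $(A_a,X,F)$. Then*

$$
H(Q_{[s]}\mid X,F,G_{[s]})\ge\sum_{a=1}^sH(Q_a\mid X,F,G_a)-H(X).
$$

*Proof.* The chain rule and data processing give

$$
H(Q_{[s]},G_{[s]}\mid X,F)\ge\sum_aH(Q_a,G_a\mid X,F)-\sum_aI(A_a;A_{[a-1]}\mid X,F).
$$

By conditional independence, the last sum is at most

$$
\sum_aI(A_a;X,A_{[a-1]}\mid F)=\sum_aI(A_a;X\mid A_{[a-1]},F)\le H(X).
$$

Now subtract $H(G_{[s]}\mid X,F)\le\sum_aH(G_a\mid X,F)$. ∎

### B. Main Proof

Consider a scheme with MDS-coded placement, download $D$ and load $R$, where $N\ge K$ and $\Lambda>\lambda$. Define

$$
x_t=\sum_{n}\sum_{|\mathcal T|=t}\frac{|W_{n,\mathcal T}|}{NB},\qquad y_k=\sum_n\frac{|V_{n,k}|}{NB},\qquad \mu_s=\sum_{k>s}\frac{y_k}{k}.
$$

The file size and the average cache size give

$$
\sum_tx_t+\sum_ky_k=1,\qquad\sum_t\frac t\Lambda x_t+\sum_k\frac{y_k}k\le\gamma. \tag{5}
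$$

Any $k$ symbols of $V_{n,k}$ have $|V_{n,k}|$ bits in total and determine it. They are therefore independent and uniform. Hence the average of $H(W_n\mid Z_{\mathcal S})$, over all files and all $s$-subsets $\mathcal S\subseteq[\Lambda]$, is

$$
h_s=\sum_tx_t\frac{\binom{\Lambda-s}{t}}{\binom{\Lambda}{t}}+\sum_ky_k\Big(1-\frac sk\Big)^+. \tag{6}
$$

#### 1) Bounding the Contribution of One Cache

Let $I_s$ be the average of $I(X;Z_b\mid Z_{\mathcal S})$ over all demand vectors with distinct entries, all $s$-subsets $\mathcal S$, and all caches $b\notin\mathcal S$. Set

$$
\eta=\frac{R+D\binom{\Lambda-1}{\lambda-1}}{\binom{\Lambda-1}{\lambda}}\le\frac{R+\lambda D}{\Lambda-\lambda}. \tag{7}
$$

**Lemma 3.** *For every $s\in[\lambda:\Lambda-1]$,*

$$
I_s\ge\binom s\lambda(h_s-h_{s+1})+\left(\lambda\binom s\lambda(\mu_s-\eta)-\frac R{\Lambda-s}\right)^+.
$$

*Proof.* Fix a demand vector with distinct entries, a set $\mathcal S$ of size $s$, and $b\notin\mathcal S$. We use the following variables.

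- $A_{c,n}=(V^c_{n,k}:k>s)$ and $A_c=(A_{c,n}:n\in[N])$.
- $F$ consists of all subfiles $W_{n,\mathcal T}$ and all subfiles $V_{n,k}$ with $k\le s$.
- $F^{\mathcal S}$ is obtained from $F$ by dropping the $W_{n,\mathcal T}$ with $\mathcal T\cap\mathcal S=\emptyset$.
- $G_c$ consists of the messages that cache $c$ sends to all of its $\binom{\Lambda-1}{\lambda-1}$ users.

Among these, only $F^{\mathcal S}$ depends on which $s$-set was chosen.

The variables $Z_{\mathcal S}$ and $(A_{\mathcal S},F^{\mathcal S})$ determine each other. For $a\in\mathcal S$, the messages $G_a$ are a function of $(A_a,X,F^{\mathcal S})$. Moreover, $F$ and the $s+1$ variables $A_c$, $c\in\mathcal S\cup\{b\}$, are mutually independent. Since $Z_b$ is a function of $(A_b,F)$, we have $I(Z_b;A_{\mathcal S}\mid F^{\mathcal S})=0$. Therefore

$$
\begin{aligned}
I(X;Z_b\mid Z_{\mathcal S})&=I(Z_b;X,A_{\mathcal S}\mid F^{\mathcal S})\\
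&=I(Z_b;X,G_{\mathcal S}\mid F^{\mathcal S})+I(Z_b;A_{\mathcal S}\mid X,G_{\mathcal S},F^{\mathcal S}).
\end{aligned} \tag{8}
$$

*The first term of (8).* The pair $(X,G_{\mathcal S})$ determines $W_{d_{\mathcal U}}$ for every user $\mathcal U\subseteq\mathcal S$. Let $Z_{b,n}$ be the part of $Z_b$ computed from $W_n$. The files are independent and are cached separately, so the first term is at least

$$
\sum_{\mathcal U\subseteq\mathcal S}H(Z_{b,d_{\mathcal U}}\mid F^{\mathcal S})\ge\sum_{\mathcal U\subseteq\mathcal S}\Big(H(W_{d_{\mathcal U}}\mid Z_{\mathcal S})-H(W_{d_{\mathcal U}}\mid Z_{\mathcal S},Z_b)\Big).
$$

The average of the right-hand side is $\binom s\lambda(h_s-h_{s+1})$.

*The second term of (8).* This term is nonnegative, so it suffices to bound its average by the expression inside $(\cdot)^+$. For $a\in\mathcal S$, let

$$
Q^b_a=\big(A_{a,d_{\mathcal U}}:\ b\in\mathcal U\subseteq(\mathcal S\setminus\{a\})\cup\{b\}\big),\qquad Q_a=(Q^b_a:b\notin\mathcal S).
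$$

The collection $Q^b_{\mathcal S}$ is a function of $A_{\mathcal S}$. It is also a function of $(X,G_{\mathcal S},Z_b)$, because these variables determine the file of every user contained in $\mathcal S\cup\{b\}$. Hence the second term is at least $H(Q^b_{\mathcal S}\mid X,G_{\mathcal S},F^{\mathcal S})$.

We sum over $b$, apply Lemma 2, and then enlarge the conditioning from $F^{\mathcal S}$ to $F$:

$$
\begin{aligned}
\sum_{b\notin\mathcal S}I(Z_b;A_{\mathcal S}\mid X,G_{\mathcal S},F^{\mathcal S})
&\ge H(Q_{\mathcal S}\mid X,G_{\mathcal S},F^{\mathcal S})\\
&\ge\sum_{a\in\mathcal S}H(Q_a\mid X,G_a,F^{\mathcal S})-R\\
&\ge\sum_{a\in\mathcal S}\Big(H(Q_a)-I(Q_a;X,G_a\mid F)\Big)-R.
\end{aligned} \tag{9}
$$

Now fix $a$, and let $\mathcal S$ be uniform among the $s$-sets containing $a$. The $\binom{\Lambda-1}{\lambda}$ variables $A_{a,d_{\mathcal U}}$ with $a\notin\mathcal U$, together with $F$, are mutually independent. The collection $Q_a$ contains

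$$
q=(\Lambda-s)\binom{s-1}{\lambda-1}
$$

of these variables, and by symmetry each is included with the same probability. Since $(X,G_a,F)$ does not depend on $\mathcal S$, Lemma 1 bounds the average of $I(Q_a;X,G_a\mid F)$ by

$$
\frac{q}{\binom{\Lambda-1}{\lambda}}H(X,G_a)\le q\eta.
$$

The average of $H(Q_a)$ over the demands is $q\mu_s$. We now average (9) and divide by $\Lambda-s$. Since $s\binom{s-1}{\lambda-1}=\lambda\binom s\lambda$, the second term of (8) is on average at least $\lambda\binom s\lambda(\mu_s-\eta)-R/(\Lambda-s)$. ∎

#### 2) Reducing to a Linear Program

The broadcast and all the caches determine the $K$ requested files. Thus $H(X\mid Z_{[\Lambda]})$ is on average at least $Kh_\Lambda$. The chain rule along a uniformly random order of the caches gives

$$
R\ge\sum_{s=\lambda}^{\Lambda-1}I_s+\binom{\Lambda}{\lambda}h_\Lambda.
$$

Choose $m\in[\lambda:\Lambda]$. We apply Lemma 3 and keep its second term only for $s<m$. Summation by parts and the identity $\sum_{s<m}\binom s\lambda=\binom m{\lambda+1}$ yield

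$$
R+\delta\ge\sum_{s=\lambda}^{\Lambda}\binom{s-1}{\lambda-1}h_s+\lambda\sum_{s=\lambda}^{m-1}\binom s\lambda\mu_s, \tag{10}
$$

where

$$
\delta=\lambda\binom m{\lambda+1}\eta+\frac{(m-\lambda)R}{\Lambda-m+1}.
$$

Counting the $(t+\lambda)$-subsets of $[n]$ by their $\lambda$-th smallest element gives

$$
\sum_{s=\lambda}^n\binom{s-1}{\lambda-1}\binom{n-s}{t}=\binom n{t+\lambda}.
$$

We substitute (6) into (10). We use this identity with $n=\Lambda$ for the uncoded subfiles, and with $(n,t)=(k,1)$ for the coded ones. The result is

$$
R+\delta\ge\sum_{t=0}^{\Lambda}f(t)x_t+\sum_{k=1}^{\Lambda}\varphi(k)y_k, \tag{11}
$$

where

$$
f(t)=\frac{\binom{\Lambda}{t+\lambda}}{\binom{\Lambda}{t}},\qquad\varphi(k)=\frac1k\left[\binom k{\lambda+1}+\lambda\binom{\min\{k,m\}}{\lambda+1}\right].
$$

For $m=\lambda$ we have $\delta=0$, whatever the download. For an uncoded placement, (11) is then exactly the bound of [6].

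#### 3) Lower Bounding the Linear Program

We bound the right-hand side of (11) subject to (5). Take a supporting line of $\bar g$ at $\gamma$. That is, choose $\alpha,\beta\ge0$ such that $\alpha-\beta u\le\bar g(u)$ for all $u>0$, with equality at $u=\gamma$. Fix $m>\lambda$ with $\binom m\lambda\ge(\lambda+1)\alpha$. These choices depend only on $\lambda$ and $\gamma$.

We may assume $\Lambda\ge2m$, since otherwise the lower bound in (3) is trivial for $C\ge2m\bar g(\gamma)$. We may also assume $R\le\bar g(\gamma)$.

*Coded subfiles.* If $k\le m$, then $\varphi(k)=\frac{\lambda+1}{k}\binom{k}{\lambda+1}=\binom{k-1}{\lambda}=\bar g(1/k)$. If $k>m$, then $\varphi(k)\ge\binom{k-1}{\lambda}/(\lambda+1)\ge\alpha$. In both cases,

$$
\varphi(k)\ge\alpha-\frac{\beta}{k}. \tag{12}
$$

*Uncoded subfiles.* Let $u=(t+\lambda)/\Lambda$. We claim that $f(t)\ge\bar g(u)$. This is clear if $u\ge1/\lambda$. Otherwise $1/(k+1)\le u<1/k$ for some integer $k\ge\lambda$, and

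$$
f(t)=\prod_{i=0}^{\lambda-1}\frac{\Lambda-t-i}{t+1+i}\ge\Big(\frac1u-1\Big)^\lambda\ge(k-1)^\lambda\ge\binom k\lambda\ge\bar g(u).
$$

The third inequality uses $k\ge\lambda\ge2$, which gives $\binom k\lambda\le\frac k2(k-1)^{\lambda-1}\le(k-1)^\lambda$. The last one holds because $\binom k\lambda=\bar g(1/(k+1))$. Hence

$$
f(t)\ge\alpha-\beta\frac t\Lambda-\frac{\beta\lambda}{\Lambda}. \tag{13}
$$

Combining (5) and (11)–(13), we obtain $R\ge\bar g(\gamma)-\beta\lambda/\Lambda-\delta$. By (7) and $\Lambda\ge2m$,

$$
\delta\le\frac2\Lambda\left[\lambda\binom m{\lambda+1}\big(\bar g(\gamma)+\lambda D\big)+m\bar g(\gamma)\right].
$$

Since $D\ge1$, this proves the lower bound in (3). ∎

## V. Proof of Achievability

We first show that linear schemes approach the load $g(\gamma)$, for every $\Lambda$ and $N$. We then make the placement exactly MDS when $1/\gamma$ is an integer.

Polynomial descriptions of caching schemes also appear in [11], where a cache fixes one variable of a symmetric polynomial. Our variables are instead modeled on Chen's iterated integrals [12], for which differentiation removes one letter from a word.

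### A. Derivations Indexed by the Caches

Fix $L\ge\lambda$. For every word $w$ over the alphabet $[\Lambda]$ with length $1\le|w|\le L$, take a variable $\xi_w$ of degree $|w|$. Let $\xi_\emptyset=1$. We work in the ordinary commutative polynomial ring over $\mathbb F_2$ in these variables.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$, with $\mathcal P_j=\{0\}$ for $j<0$, and let $p_j=\dim\mathcal P_j$. There are finitely many variables, so for $0<\gamma<1$,

$$
\Pi=\sum_jp_j\gamma^j=\prod_{w\ne\emptyset}\big(1-\gamma^{|w|}\big)^{-1}<\infty.
$$

For each cache $c$, define

$$
\partial_c=\sum_{0\le|w|<L}\xi_w\frac{\partial}{\partial\xi_{cw}}.
$$

This operator is linear, obeys the product rule, and maps $\mathcal P_j$ to $\mathcal P_{j-1}$. It sends $\xi_{cw}$ to $\xi_w$, and it sends $\xi_v$ to zero if $v$ does not begin with $c$. For a word $w=c_1\cdots c_r$, let $\partial_w=\partial_{c_r}\circ\cdots\circ\partial_{c_1}$.

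**Lemma 4.** *Let $P=\sum_{v\in\mathcal V}\xi_vP_v$, where $\mathcal V$ is a set of words of length at most $L$ and the $P_v$ are polynomials. For every word $w$ with letters in $\mathcal S\subseteq[\Lambda]$,*

$$
\partial_wP=\sum_{v':\,wv'\in\mathcal V}\xi_{v'}P_{wv'}+E_w,
$$

*where $E_w$ is a linear function of $(\partial_cP_v:c\in\mathcal S,\ v\in\mathcal V)$.*

*Proof.* The claim holds for the empty word with $E_\emptyset=0$. Apply $\partial_c$, $c\in\mathcal S$, to the identity for $w$. The product rule gives the identity for $wc$, with $E_{wc}=\partial_cE_w+\sum_{v'}\xi_{v'}\partial_cP_{wv'}$. ∎

### B. Placement and Delivery

Let $\mathcal V_{\mathcal U}$ be the set of words of length at most $L$ whose set of letters is exactly $\mathcal U$. Letters may repeat. Replacing the $i$-th smallest letter by $i$ gives a bijection $v\mapsto\hat v$ from $\mathcal V_{\mathcal U}$ to $\mathcal V_{[\lambda]}$. Let $\omega_r$ be the number of words of length $r$ over $[\lambda]$ that use every letter.

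For each $j\ge0$ we define a *basic scheme of degree $j$*.

*Placement.* File $n$ is a tuple of polynomials $P_{n,v}\in\mathcal P_{j-|v|}$, one for each $v\in\mathcal V_{[\lambda]}$. It has

$$
b_j=\sum_{r\le L}\omega_rp_{j-r}
$$

bits. Cache $c$ stores all the polynomials $\partial_cP_{n,v}$, which takes $b_{j-1}$ bits per file.

*Delivery.* The server sends the $p_j$ coefficients of

$$
X=\sum_{\mathcal U}\sum_{v\in\mathcal V_{\mathcal U}}\xi_vP_{d_{\mathcal U},\hat v}\in\mathcal P_j.
$$

*Decoding.* User $\mathcal U$ computes $\partial_wX$ for each $w\in\mathcal V_{\mathcal U}$, and uses its caches to remove the term $E_w$ of Lemma 4. If $w$ is a prefix of a word in $\mathcal V_{\mathcal U'}$, then $\mathcal U\subseteq\mathcal U'$, and so $\mathcal U'=\mathcal U$. What remains is therefore

$$
P_{d_{\mathcal U},\hat w}+\sum_{\substack{v=wv'\in\mathcal V_{\mathcal U}\\ v'\ne\emptyset}}\xi_{v'}P_{d_{\mathcal U},\hat v}.
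$$

Going from the longest words to the shortest, the user recovers its whole file. Every step is linear, and the only cached symbols used are those of requested files.

**Example 2 ($\lambda=L=2$).** Each file consists of two polynomials, and

$$
X=\sum_{a<b}\big(\xi_{ab}P_{d_{\{a,b\}},12}+\xi_{ba}P_{d_{\{a,b\}},21}\big).
$$

User $\{a,b\}$ obtains one half of its file from $\partial_b\partial_aX$ and the other half from $\partial_a\partial_bX$. With commuting derivatives these two observations would coincide.

### C. Computing the Load

Let $\gamma<1/\lambda$ be positive and rational. On disjoint parts of the files, run the basic schemes of degrees $j\in[0:j_0]$, with a number of copies proportional to $\gamma^j$. The memory constraint holds because

$$
\sum_{j\le j_0}\gamma^jb_{j-1}\le\gamma\sum_{j\le j_0}\gamma^jb_j.
$$

As $j_0\to\infty$, the load tends to

$$
\frac{\sum_j\gamma^jp_j}{\sum_j\gamma^jb_j}=\frac{\Pi}{\Pi\sum_{r\le L}\omega_r\gamma^r}=\frac1{\sum_{r\le L}\omega_r\gamma^r}.
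$$

It remains to evaluate the classical generating function of surjections. A word that uses every letter is specified by the order in which the letters first appear, together with an arbitrary word in the first $i$ of them placed after the $i$-th new letter, for each $i\in[\lambda]$. Thus

$$
\sum_{r\ge0}\omega_r\gamma^r=\lambda!\prod_{i=1}^{\lambda}\frac{\gamma}{1-i\gamma}=\frac1{g(\gamma)}.
$$

Letting $L\to\infty$ shows that the load approaches $g(\gamma)$. Since $g$ is continuous and $R^\star$ is nonincreasing,

$$
R^\star(\gamma N)\le g(\gamma)\qquad\text{for all }\gamma\in(0,1/\lambda]. \tag{14}
$$

### D. Making the Placement MDS

Let $\gamma=1/k$ for an integer $k\in[\lambda+1:\Lambda]$. We first show that any $k$ caches determine almost all of each file.

Fix a $k$-set $\mathcal S$. Let $\mathcal K_j$ be the subspace of $\mathcal P_j$ on which $\partial_c$ vanishes for all $c\in\mathcal S$, and let $q_j=\dim\mathcal K_j$. Consider the linear map

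$$
(P_v)_v\mapsto P=\sum_v\xi_vP_v\in\mathcal P_j,
$$

where $v$ ranges over all words over $\mathcal S$ with $0\le|v|\le L$, and $P_v\in\mathcal K_{j-|v|}$. If $w$ is a longest word with $P_w\ne0$, Lemma 4 gives $\partial_wP=P_w\neq0$. The map is therefore injective, and

$$
\sum_{r=0}^Lk^rq_{j-r}\le p_j.
$$

Multiplying by $\gamma^j$, summing over $j$ and using $k\gamma=1$, we get $(L+1)\sum_jq_j\gamma^j\le\Pi$. Hence, as $j_0\to\infty$, the fraction of a file that the caches in $\mathcal S$ leave undetermined tends to

$$
\frac{\sum_j\gamma^j\sum_{r\le L}\omega_rq_{j-r}}{\sum_j\gamma^jb_j}=\frac{\sum_jq_j\gamma^j}{\Pi}\le\frac1{L+1}.
$$

So for every $\varepsilon>0$ there is a binary linear scheme with the following properties.

- Its load is at most $g(1/k)+\varepsilon$.
- Cache $c$ stores $\Gamma_cW_n$ for every $n$, where $\Gamma_c$ is a $(B/k)\times B$ matrix. Here we repeat the scheme and add zero rows if necessary.
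- For every $k$-set $\mathcal S$, the stacked $B\times B$ matrix $\Gamma_{\mathcal S}$ has rank at least $(1-\varepsilon)B$.

We remove the rank defect by a determinant argument of the kind used in [13]. For each $k$-set $\mathcal S$, choose a binary matrix $\Delta^{\mathcal S}$ of rank at most $\varepsilon B$ such that $\Gamma_{\mathcal S}+\Delta^{\mathcal S}$ is invertible. Let $\Delta^{\mathcal S}_c$ be its block of rows for cache $c\in\mathcal S$, and set

$$
\Gamma'_c=\Gamma_c+\sum_{\mathcal S\ni c}\theta_{\mathcal S}\Delta^{\mathcal S}_c.
$$

Each $\det\Gamma'_{\mathcal S}$ is a nonzero polynomial in the scalars $\theta$, as one sees by setting $\theta_{\mathcal S}=1$ and the others to zero. Over a large enough finite extension of $\mathbb F_2$, some choice of $\theta$ makes all these determinants nonzero.

Let each file consist of $B$ symbols of this field, and store $\Gamma'_cW_n$ in cache $c$. This placement satisfies Definition 1 with $V_{n,k}=W_n$.

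The server sends the previous broadcast together with $\Delta^{\mathcal S}W_{d_{\mathcal U}}$ for all $\mathcal S$ and $\mathcal U$. Each extra vector is described by at most $\varepsilon B$ symbols, so the load grows by at most $K\binom{\Lambda}{k}\varepsilon$. A user can now compute $\Gamma_cW_n$ for each of its caches $c$ and each requested file $n$. It then decodes as before, since the linear decoding identities remain valid over the extension field.

The new scheme is linear, so it has download $1$. Letting $\varepsilon\to0$ with $\Lambda$ fixed gives the corner point (2). For $k=\lambda$, a linear $(\Lambda,\lambda)$ MDS code gives load zero. Memory sharing between $k=\lfloor1/\gamma\rfloor$ and $k=\lceil1/\gamma\rceil\le\Lambda$ preserves Definitions 1 and 2. This proves the upper bound in (3). ∎

## VI. Proofs for Unrestricted Schemes

### A. Proof of Theorem 2

Encode a fraction $\lambda\gamma$ of each file with a $(\Lambda,\lambda)$ MDS code, as in [4], [9], and broadcast the rest of every requested file. This achieves the load $(1-\lambda\gamma)\min\{K,N\}$. Together with (14), it gives the upper bound.

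For the lower bound, we combine the successive conditioning of [3] with the user ordering of [6]. Let $s=\min\{\Lambda,\lfloor1/\gamma\rfloor\}$. List the $\binom s\lambda\le J$ users contained in $[s]$ so that their largest cache indices $s_1,s_2,\dots$ are nondecreasing. Let $d_i$ be the demand of the $i$-th user, and set

$$
\Omega_i=(Z_{[s_i]},W_{d_1},\dots,W_{d_{i-1}}).
$$

For every demand vector, decodability gives $H(X\mid\Omega_i)=H(W_{d_i}\mid\Omega_i)+H(X\mid\Omega_i,W_{d_i})$. Since $\Omega_{i+1}$ contains $(\Omega_i,W_{d_i})$, it follows that

$$
R\ge\sum_iH(W_{d_i}\mid\Omega_i). \tag{15}
$$

Also, $\Omega_i$ is a function of $(Z_{[s_i]},X)$, so

$$
\sum_{n=1}^NH(W_n\mid\Omega_i)\ge N-H(\Omega_i)\ge N-s_iM-R.
$$

Choose the demands independently and uniformly in $[N]$. The definition of $\Omega_i$ does not involve $d_i$, so the $i$-th term of (15) is on average at least $1-s_i\gamma-R/N$. Therefore

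$$
R\Big(1+\frac JN\Big)\ge\sum_{r=\lambda}^s\binom{r-1}{\lambda-1}(1-r\gamma)=\frac{\ell(\gamma)}{\lambda+1},
$$

where $\ell(\gamma)=\binom s\lambda\big(\lambda+1-\lambda(s+1)\gamma\big)$. It remains to show that $\ell(\gamma)\ge(1-\lambda\gamma)J$.

If $\Lambda\gamma\le1$, then $s=\Lambda$ and $J=K$. In this case $\ell(\gamma)=K\big(1-\lambda\gamma+\lambda(1-\Lambda\gamma)\big)\ge(1-\lambda\gamma)K$.

Otherwise $1/(s+1)<\gamma\le1/s$. The affine function $\ell$ agrees with $g$ at both ends of this interval, so convexity gives $\ell(\gamma)\ge g(\gamma)=(1-\lambda\gamma)J$.

This proves (4). The factor $2(\lambda+1)$ follows from $JN/(J+N)\ge\frac12\min\{J,N\}$. ∎

### B. Proof of Corollary 1

Only the first inequality needs proof, and it is trivial for $\gamma\ge1/\lambda$. Let $\nu=\min\{K,N\}$, let $\kappa\in[\lambda,\Lambda]$ be the real number with $\binom\kappa\lambda=\nu$, and let $\sigma=(2\lambda+2)^{1/\lambda}$. By (1), we have $g(\sigma\gamma)\le g(\gamma)/(2\lambda+2)$.

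If $\gamma\ge1/\kappa$, then $J=\binom{1/\gamma}{\lambda}\le N$, and (4) gives

$$
R^\star(\gamma N)\ge\frac{g(\gamma)}{2\lambda+2}\ge g(\sigma\gamma)\ge R_{\rm ach}(\rho\gamma).
$$

Now let $\gamma<1/\kappa$, and set

$$
r=\frac{g(1/\kappa)}{2\lambda+2}=\frac{\nu(1-\lambda/\kappa)}{2\lambda+2}.
$$

By monotonicity, $R^\star(\gamma N)\ge r\ge R_{\rm ach}(\sigma/\kappa)$. This settles the case $\rho\gamma\ge\sigma/\kappa$. In the remaining case, convexity between $0$ and $\sigma/\kappa$ gives

$$
R_{\rm ach}(\rho\gamma)\le\nu-(\nu-r)\Big(1+\frac1\lambda\Big)\kappa\gamma=\nu-\nu\Big(\kappa+\frac{\kappa+\lambda}{2\lambda}\Big)\gamma\le\nu\big(1-\lceil\kappa\rceil\gamma\big).
$$

Let $\mathcal S$ be a set of $\lceil\kappa\rceil$ caches, and let $\nu$ users contained in $\mathcal S$ request a uniformly random set $\mathcal I$ of $\nu$ files. Every scheme satisfies $R\ge\nu-I(W_{\mathcal I};Z_{\mathcal S})$. Averaging with Lemma 1 gives $R^\star(\gamma N)\ge\nu(1-\lceil\kappa\rceil\gamma)$, as required. ∎

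## VII. Conclusions

We found the exact many-cache tradeoff of the combinatorial topology under MDS-coded placement, for fixed $\lambda\ge2$ and $\gamma$, with $N\ge K$ and download $o(\Lambda)$. At $\gamma=1/k$, coding in the placement lowers the limiting load from $(k-1)^\lambda$ to $\binom{k-1}{\lambda}$. For unrestricted schemes, we determined the load within a factor of $2(\lambda+1)$, and the memory within a factor that tends to one as $\lambda$ grows.

Three questions remain open. The first is whether $g(\gamma)$ is the many-cache limit of the unrestricted optimum. The second is whether Theorem 1 holds with unlimited download. The third is whether similar gains are possible with moderate file sizes, since our construction needs very large files.
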